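# Optimal Regret Transfer and Minimax Rates for Regression with Cost-based Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with cost-based rejection, a model may pay a known cost instead of making a prediction. Cheng et al. introduced a surrogate loss for this problem and proved a regret transfer bound, which Mao, Mohri and Zhong later generalized. Both results assume a bounded regression error, and their nonlinear bounds grow with its range. In this paper, we remove this assumption and determine the optimal regret transfer bound for every non-negative binary loss. Apart from the binary loss, the bound depends only on the Bayes risk, and it is tight at every value of the Bayes risk and the regret. We also compute the exact transfer function of each distribution with atomless inputs, and the exact approximation factor when the regressor class is misspecified. Finally, we prove an estimation error bound in which the complexity of the regressor class enters at rate $1/n$. Empirical risk minimization turns out to be minimax optimal with the hinge loss, but not with the logistic, square or exponential loss.

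## 1 Introduction

A predictor used in a risk-sensitive task should be able to decline inputs on which it is likely to fail. Learning with rejection models this by charging a cost for each declined input. For classification, the optimal rule goes back to Chow [4], and the joint training of a predictor and a rejector was developed by Cortes et al. [5].

For regression with the squared error, the optimal model predicts the conditional mean and rejects where the conditional variance exceeds the cost [21, 3]. Cheng et al. [3] called this problem *regression with cost-based rejection* (RcR). They built a surrogate loss from a binary classification loss and proved a regret transfer bound and an estimation error bound for it. Mao et al. [14] extended the transfer bound to bounded regression losses, restricted hypothesis sets and several experts. To our knowledge, theirs is the strongest existing guarantee for this surrogate. Another line of work first fits the regressor and then estimates its conditional risk [11, 19].

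These results leave three gaps. First, the transfer bounds for the logistic and square losses deteriorate with the largest regression error, even when that error occurs on correctly rejected inputs. They give nothing when the variance is unbounded. Second, Li et al. [11] pointed out that the consistency results of [3] need the hypothesis classes to contain the Bayes optimal solution. Third, for parametric classes the bounds of [3] give a rate of only $n^{-1/4}$ with the logistic and square losses, and they come with no lower bound.

In this paper, we address these gaps without changing the surrogate. Our contributions are the following.

- We prove that the surrogate regret is at least $(R+R^*)\Psi\big(\frac{R-R^*}{R+R^*}\big)$, where $R$ is the RcR risk, $R^*$ is the Bayes risk and $\Psi$ is the calibration transform of the binary loss. No boundedness is needed, and the bound is tight for every binary loss and all $R>R^*\ge0$. We also give its exact distribution-dependent counterpart.
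- For an arbitrary regressor class and unrestricted rejectors, we determine the worst-case factor by which surrogate minimization misses the best risk in the class. It is $1$ for the hinge loss, $2$ for the square loss and $\infty$ for the logistic loss.
- For well-specified classes of complexities $d_{\mathcal H}$ and $d_{\mathcal R}$, we show that the hinge surrogate attains the regret $\sqrt{R^*d_{\mathcal R}/n}+(d_{\mathcal H}+d_{\mathcal R})/n$, and we prove a matching minimax lower bound. For the logistic and square losses, we improve $n^{-1/4}$ to $n^{-1/2}$ and show that a term $\sqrt{d_{\mathcal H}/n}$ is unavoidable.

## 2 Preliminaries

This section recalls the RcR problem, the surrogate loss and the existing bounds.

### 2.1 Regression with Cost-based Rejection

Let $(x,y)$ be drawn from a distribution on $\mathcal X\times\mathbb R$. Let $L\ge0$ be a regression loss, and let $c(x)\ge0$ be a rejection cost with $\mathbb E[c]<\infty$. A regressor $h$ and a rejector $r$ are measurable real functions on $\mathcal X$, and $x$ is accepted when $r(x)>0$. We assume that $t\mapsto\mathbb E[L(t,y)\mid x]$ is finite and continuous for each $x$, and write
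$$T_h(x)=\mathbb E[L(h(x),y)\mid x],\qquad D(x)=\inf_t\mathbb E[L(t,y)\mid x].$$
For the mean squared error (MSE), $D$ is the conditional variance, and $T_h=D+(h-h^*)^2$ with $h^*(x)=\mathbb E[y\mid x]$. Neither $D$ nor $T_h$ is assumed to be bounded or integrable. The risk, the Bayes risk and the regret are
$$R(h,r)=\mathbb E\big[T_h\mathbb I[r>0]+c\,\mathbb I[r\le0]\big],\qquad R^*=\mathbb E[\min(D,c)],\qquad \Delta(h,r)=R(h,r)-R^*.$$

### 2.2 Surrogate Loss and Classification Calibration

Let $\ell:\mathbb R\times\{\pm1\}\to[0,\infty)$ be a measurable binary loss, and put $a(\alpha)=\ell(\alpha,-1)$ and $b(\alpha)=\ell(\alpha,+1)$. The surrogate of Cheng et al. [3] is
$$\psi_{h,r}(x,y)=L(h(x),y)\,a(r(x))+c(x)\,b(r(x)),\qquad R^\psi(h,r)=\mathbb E[\psi_{h,r}].$$
For $u,v\ge0$, define
$$H_+(u,v)=\inf_{\alpha>0}\{ua(\alpha)+vb(\alpha)\},\qquad H_-(u,v)=\inf_{\alpha\le0}\{ua(\alpha)+vb(\alpha)\},\qquad H=\min(H_+,H_-).$$
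The surrogate regret is
$$\Delta_\psi(h,r)=\mathbb E\big[T_h\,a(r)+c\,b(r)-H(D,c)\big].$$
The integrand is non-negative. The regret equals $R^\psi(h,r)-R^{\psi*}$ whenever the optimal surrogate risk $R^{\psi*}=\mathbb E[H(D,c)]$ is finite.

The price of a wrong decision is denoted by $G(u,v)$. It equals $(H_+-H)(u,v)$ if $u>v$, equals $(H_--H)(u,v)$ if $u<v$, and is $0$ if $u=v$. The loss $\ell$ is *classification-calibrated* if $G(u,v)>0$ whenever $u\ne v$. For $\theta\in[0,1]$, let
$$\tilde\Psi(\theta)=\min\Big\{G\big(\tfrac{1+\theta}2,\tfrac{1-\theta}2\big),\ G\big(\tfrac{1-\theta}2,\tfrac{1+\theta}2\big)\Big\},$$
and let $\Psi$ be the supremum of the affine minorants of $\tilde\Psi$. For a margin loss $\ell(\alpha,z)=\phi(z\alpha)$, this is the transform of Bartlett et al. [2].

### 2.3 Existing Bounds

Suppose that $T_h\le M$ and $c\le C$. For the MSE, Cheng et al. [3, Theorem 8] obtain $\Delta\le\Delta_\psi$ for the hinge and sigmoid losses. For the logistic and square losses, they obtain
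$$\Delta\le\max\Big\{2\Delta_\psi,\ 2\sqrt{(M+C)\Delta_\psi}\Big\}.\tag{1}$$
Their statement has a minimum in place of the maximum. Their proof ends with the maximum, and Theorem 1 below shows that the minimum cannot hold.

Mao et al. [14] assume that $L\le M$, that $\ell$ dominates the zero-one loss, and that $\ell$ has a classification transfer function $t\mapsto\beta t^p$ with $0<p\le1$. For a single reject option, their single-stage bound is
$$\Delta\le\max\big\{\Delta_\psi,\ \beta(M+C)^{1-p}\Delta_\psi^{\,p}\big\}.\tag{2}$$

Finally, Cheng et al. [3, Theorem 9] bound the surrogate regret of the empirical risk minimizer by $O(\mathfrak R_n(\mathcal H)+\mathfrak R_n(\mathcal R)+n^{-1/2})$. Here $\mathcal H$ and $\mathcal R$ are the regressor and rejector classes, and $\mathfrak R_n$ is the Rademacher complexity.

## 3 Optimal Regret Transfer

We first give the best bound over all distributions, then the best bound for a given distribution, and then turn to misspecified regressors.

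### 3.1 Distribution-free Regret Transfer Bound

For $s\ge t\ge0$, define
$$F(s,t)=(s+t)\,\Psi\Big(\frac{s-t}{s+t}\Big),\qquad F(0,0)=0.$$

**Theorem 1.** *Let $\ell$ be any non-negative binary loss.*

*(i) For every regression loss, distribution and cost as in Section 2.1, and every pair with $R(h,r)<\infty$,*
$$F\big(R(h,r),R^*\big)\le\Delta_\psi(h,r).\tag{3}$$
*If $\Psi(1)>0$, then $\Delta_\psi(h,r)<\infty$ implies $R(h,r)<\infty$.*

*(ii) For all $s>t\ge0$, there is an MSE problem with finitely many inputs and $R^*=t$ in which the infimum of $\Delta_\psi(h,r)$ over pairs with $R(h,r)=s$ equals $F(s,t)$.*

*(iii) The implication $\Delta_\psi(h_k,r_k)\to0\Rightarrow\Delta(h_k,r_k)\to0$ holds in every problem if and only if $\ell$ is classification-calibrated.*

Appendix A.1 contains the proof. Table 1 evaluates the bound for common margin losses. We call the losses in its first row *hinge-type* and the other three *strictly convex*. For all of them, direct minimization gives
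$$G(u,v)=(u+v)\phi(0)-H(u,v)=(u+v)\Psi\Big(\frac{|u-v|}{u+v}\Big).\tag{4}$$
The three strictly convex losses also satisfy $\theta^2/2\le\Psi(\theta)\le\theta^2$.

**Table 1.** Consequences of Theorem 1, and the approximation factor $\kappa$ of Theorem 4.

| $\phi(\alpha)$ | $H(u,v)$ | $\Psi(\theta)$ | Upper bound on $\Delta$ | $\kappa$ |
|---|---|---|---|---|
| hinge $(1-\alpha)_+$, absolute $\lvert1-\alpha\rvert$, sigmoid $\frac2{1+e^\alpha}$ | $2\min(u,v)$ | $\theta$ | $\Delta_\psi$ | $1$ |
| square $(1-\alpha)^2$ | $\frac{4uv}{u+v}$ | $\theta^2$ | $\sqrt{2R^*\Delta_\psi}+\Delta_\psi$ | $2$ |
| exponential $e^{-\alpha}$ | $2\sqrt{uv}$ | $1-\sqrt{1-\theta^2}$ | $2\sqrt{R^*\Delta_\psi}+\Delta_\psi$ | $\infty$ |
| logistic $\ln(1+e^{-\alpha})$ | $u\ln\frac{u+v}u+v\ln\frac{u+v}v$ | $\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta)$ | $2\sqrt{R^*\Delta_\psi}+2\Delta_\psi$ | $\infty$ |

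Since $R^*\le\mathbb E[c]$, these bounds can be evaluated from the cost alone, however large the variance is. They become linear when $R^*=0$.

Theorem 1 implies both earlier bounds. If $T_h\le M$ and $c\le C$, then the conditional risk of $(h,r)$ plus $\min(D,c)$ is at most $M+C$ at every input. Hence $R(h,r)+R^*\le M+C$. When $\Psi(\theta)\ge(\theta/\beta)^{1/p}$, inequality (3) gives
$$\Delta\le\beta\,\big(R(h,r)+R^*\big)^{1-p}\Delta_\psi^{\,p},\tag{5}$$
which implies (1) and (2). The hypothesis-set form of (2) improves in the same way, as explained at the end of Appendix A.1.

For a fixed regressor, learning the rejector is classification with example-dependent costs [20, 17]. The usual reweighting argument normalizes by $\mathbb E[T_h+c]$, which may be infinite. Our proof uses a weight only where the pair incurs regret, and there the weight is controlled by $R(h,r)+R^*$. Hypothesis-dependent weights also appear in the consistency bounds of [15]. The mixture construction for (ii) follows [2].

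### 3.2 Distribution-dependent Regret Transfer Bound

Fix a distribution and a cost. Define
$$a_+=\inf_{\alpha>0}a(\alpha),\qquad \nu(S)=\mathbb E\big[|D-c|\,\mathbb I_S\big],\qquad \rho=\frac{G(D,c)}{|D-c|},$$
with $\rho=\infty$ on $\{D=c\}$, and let
$$\Phi(t)=\sup_{0\le\lambda\le a_+}\Big\{\lambda t-\int(\lambda-\rho)_+\,\mathrm d\nu\Big\}.$$

**Theorem 2.** *For every non-negative binary loss and every $t\ge0$,*
$$\inf\{\Delta_\psi(h,r):\Delta(h,r)\ge t\}\ge\Phi(t).$$
*Equality holds for every $t$ if $L$ is the MSE and the distribution of $x$ is atomless.*

The proof is in Appendix A.2. A unit of regret costs $\rho(x)$ in surrogate regret when it comes from a wrong decision at $x$. It can cost as little as $a_+$ when it comes from regression error. The worst pair uses the cheapest sources first.

Distribution-dependent calibration was studied in general by Steinwart [18], and low-noise conditions are known to improve the transfer exponent in classification [13, 2, 15]. For RcR, we obtain a condition that is both necessary and sufficient.

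**Corollary 3.** *Let $L$ be the MSE, let $\ell$ be one of the three strictly convex losses, and let $q>0$. There is a constant $K$ such that all pairs satisfy $\Delta\le K\big(\Delta_\psi^{q/(q+1)}+\Delta_\psi\big)$ if and only if*
$$\mathbb E\Big[|D-c|\;\mathbb I\big[|D-c|<s(D+c)\big]\Big]=O(s^q)\quad\text{as }s\downarrow0.$$

This is proved in Appendix A.3.

### 3.3 Misspecified Regressors

Joint training matters most when the regressor class $\mathcal H$ cannot fit every input. Let $R_{\mathcal H}$ and $R^\psi_{\mathcal H}$ be the infima of $R$ and $R^\psi$ over $h\in\mathcal H$ and all measurable $r$. For a classification-calibrated margin loss, define
$$k_0=H(1,1)>0,\qquad \kappa=\sup_{u\ge0}H(u,1)/k_0\in[1,\infty].$$

**Theorem 4.** *Let $\ell$ be a classification-calibrated margin loss. For $h\in\mathcal H$ and a rejector $r$, write $\eta=R^\psi(h,r)-R^\psi_{\mathcal H}$.*

*(i) Suppose that $\kappa$ and $\eta$ are finite, and put $t=\kappa R_{\mathcal H}+\eta/k_0$. Then $R(h,r)\le t$ or $F(R(h,r),t)\le\eta$. In particular, $\limsup R(h,r)\le\kappa R_{\mathcal H}$ as $\eta\to0$.*

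*(ii) For the hinge-type losses, $R(h,r)-R_{\mathcal H}\le\eta$.*

*(iii) For every $0<\kappa'<\kappa$, there is a noiseless MSE problem with $c=1$, $|\mathcal H|=2$ and $R_{\mathcal H}>0$ in which every pair with sufficiently small $\eta$ has $R(h,r)\ge\kappa'R_{\mathcal H}$.*

See Appendix A.4 for the proof. Thus, with unrestricted rejectors, the realizability requirement noted in [11] can be dropped exactly when $\kappa=1$. The special role of hinge-type losses has qualitative precedents in quantizer design [16] and constrained classification [9]. Theorem 4 also gives the exact price of using any other calibrated margin loss.

## 4 Estimation Error Analysis

We now bound the error of the empirical risk minimizer and examine whether the resulting rates are optimal.

### 4.1 Estimation Error Bound

In this section, $L$ is the MSE. We assume that $|y|\le B$, that $|h|\le B$ for $h\in\mathcal H$, and that $c\le4B^2$. Rejectors in $\mathcal R$ take values in a compact interval $I$ on which $a$ and $b$ are Lipschitz. The letter $K$ denotes constants that depend only on $\ell$ and $I$. As usual, suprema over the classes are assumed measurable.

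Let $d_{\mathcal H}\ge1$ be such that, for every probability measure $Q$, the class $\mathcal H$ contains an $L_1(Q)$-net of radius $Bd_{\mathcal H}/n$ and size at most $e^{d_{\mathcal H}}$. Define $d_{\mathcal R}\ge1$ likewise, with radius $d_{\mathcal R}/n$. For a class with $N$ elements, one can take $\max(1,\ln N)$. For a class of pseudo-dimension $v$, one can take $O(v\ln n)$ [8]. For $\delta\in(0,1)$, put
$$\Lambda_{\mathcal R}=\frac{d_{\mathcal R}+\ln(1/\delta)}n,\qquad\Lambda=\Lambda_{\mathcal R}+\frac{d_{\mathcal H}}n,$$
$$\bar R=\inf_{\mathcal H\times\mathcal R}R^\psi,\qquad A=\bar R-R^{\psi*},\qquad\Gamma=\bar R-\inf_{\operatorname{conv}(\mathcal H)\times\mathcal R}R^\psi.$$
We have $0\le\Gamma\le A$. Moreover, $\Gamma=0$ if $\mathcal H$ is convex or contains $h^*$.

**Theorem 5.** *Let $(\hat h,\hat r)$ minimize the empirical surrogate risk over $\mathcal H\times\mathcal R$ on $n$ i.i.d. examples. Each of the following holds with probability at least $1-\delta$.*

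*(i) Without any realizability assumption,*
$$R^\psi(\hat h,\hat r)-\bar R\le K\Big(B\sqrt{\bar R\Lambda_{\mathcal R}}+B\sqrt{\Gamma\Lambda}+B^2\Lambda\Big).$$

*(ii) If $a$ and $b$ are strongly convex on $I$, then $\Delta_\psi(\hat h,\hat r)\le2A+KB^2\Lambda$.*

The proof is in Appendix B. It uses the classical variance bounds for convex classes [10, 1, 2], applied around a reference regressor that depends on the rejector. Together with Theorems 1 and 4, it gives the following guarantees for the RcR risk.

**Corollary 6.** *With probability at least $1-\delta$, a hinge-type loss satisfies*
$$R(\hat h,\hat r)-R^*\le K\Big(A+B\sqrt{R^*\Lambda_{\mathcal R}}+B^2\Lambda\Big),\tag{6}$$
*and each of the three strictly convex losses satisfies*
$$R(\hat h,\hat r)-R^*\le K\Big(A+\sqrt{R^*(A+B^2\Lambda)}+B^2\Lambda\Big).\tag{7}$$
*If $\mathcal H$ is convex, (6) also holds with $R_{\mathcal H}$ in place of $R^*$ and $\bar R-R^\psi_{\mathcal H}$ in place of $A$.*

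For comparison, take $B=1$, $A=0$ and finite classes. The bounds of [3] then give $\sqrt{(d_{\mathcal H}+d_{\mathcal R})/n}$ for the hinge loss and $((d_{\mathcal H}+d_{\mathcal R})/n)^{1/4}$ for the logistic and square losses. Inequality (6) removes $d_{\mathcal H}$ from the square root, and (7) doubles the exponent. Both improve further when the Bayes risk is small.

### 4.2 Lower Bounds

**Theorem 7.** *Let $1\le d_1,d_2\le n$ be integers, let $d_2/n\le s\le1$, and let $c=B^2/2$. There are a class $\mathcal H$ of $2^{d_1}+1$ regressors bounded by $B$ and a class $\mathcal R$ of $2^{d_2}$ rejectors with values $\pm1$ that have the following property. For every learning algorithm, whose output need not lie in these classes, some distribution has $|y|\le B$, $R^*\le sB^2$, a Bayes optimal pair $(h^*,r^*)\in\mathcal H\times\mathcal R$, and*
$$\mathbb E[\Delta(\hat h,\hat r)]\ge\frac{B^2}{64}\Big(\sqrt{\frac{sd_2}n}+\frac{d_1}n\Big).$$

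Appendix C.1 gives the proof, which uses the standard hypercube method (see, e.g., [6]). In this setting, $A=0$ for the hinge and absolute losses, and $d_2/n\le\sqrt{sd_2/n}$. Integrating (6) over $\delta$ shows that these two surrogates attain the lower bound up to a constant factor, with no logarithmic loss.

The strictly convex losses behave differently. The dependence of (7) on $\sqrt{d_{\mathcal H}/n}$ is a property of the estimator itself.

**Theorem 8.** *Let $\ell$ be one of the three strictly convex losses. There is an absolute constant $k>0$ such that, for all integers $1\le d\le n/2$, some problem with $B=c=1$, $I=[-1,1]$, $|\mathcal H|=3^d$, $|\mathcal R|=2$ and $A=0$ has the following property. With probability at least $1/6$, every empirical risk minimizer satisfies $\Delta(\hat h,\hat r)\ge k\sqrt{d/n}$.*

The construction is in Appendix C.2. In the same problem, replace the two rejectors by their $\pm1$ decisions and use the hinge loss. Then (6) gives $O(n^{-1/2}+d/n)$. For $d\approx\sqrt n$, the two rates are $n^{-1/4}$ and $n^{-1/2}$. Frongillo and Waggoner [7] discuss the trade-off between a fast surrogate rate and a linear transfer. In RcR, the linear transfer can be better by a polynomial factor.

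## 5 Conclusion

We determined the optimal regret transfer bound of the RcR surrogate for every non-negative binary loss. It is governed by the Bayes risk and needs no bound on the regression error. We also found the exact distribution-dependent transfer function and the exact approximation factor for misspecified regressors, and we proved matching upper and lower bounds on the excess risk. The hinge and absolute losses remain consistent for every regressor class when the rejector is unrestricted, and they attain the minimax rate. The logistic, square and exponential losses have neither property.

## A Proofs of the Regret Transfer Bounds

We begin with three observations.

*Measurable choices.* Every subset of $\mathbb R^2$ is separable, so the infima defining $H_\pm$ can be taken over fixed countable sets of scores. Choosing the first $\epsilon$-optimal score at each input gives a measurable rejector. In particular, $\inf_rR^\psi(h,r)=\mathbb E[H(T_h,c)]$.

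*Representation of $\Psi$.* The maps $u\mapsto H_\pm(u,1-u)$ are finite, concave and upper semicontinuous on $[0,1]$, and hence continuous. So $\tilde\Psi$ is continuous. This includes the point $0$, because one of $H_\pm-H$ vanishes at $(\frac12,\frac12)$. The convex hull of the graph of $\tilde\Psi$ is therefore compact. Thus each $\theta\in[0,1]$ is a finite convex combination with
$$\theta=\sum_iw_i\theta_i,\qquad\Psi(\theta)=\sum_iw_i\tilde\Psi(\theta_i).\tag{8}$$
It follows that $\ell$ is classification-calibrated if and only if $\Psi>0$ on $(0,1]$.

*Representation of $F$.* An affine minorant $\theta\mapsto\lambda\theta-\mu$ of $\tilde\Psi$ has $\mu\ge0$, since $\tilde\Psi(0)=0$. If $\lambda<\mu$, it lies below the minorant $0$ on $[0,1]$. Hence
$$F(s,t)=\sup\{\lambda(s-t)-\mu(s+t)\},\tag{9}$$
where the supremum is over minorants with $\lambda\ge\mu\ge0$. In particular, $F$ is non-decreasing in $s$ and non-increasing in $t$.

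Write $\Delta(x)$ and $\Delta_\psi(x)$ for the conditional regrets of a pair $(h,r)$ at $x$.

**Lemma 9.** *Let $W=\{r>0,\,D>c\}\cup\{r\le0,\,D<c\}$ and $\zeta=(T_h-D)\mathbb I[r>0]$. Then*
$$\Delta(x)=\zeta+|D-c|\,\mathbb I_W,\qquad\Delta_\psi(x)\ge a_+\zeta+G(D,c)\,\mathbb I_W.$$

*Proof.* An accepted input has regret $(T_h-D)+(D-c)_+$, and a rejected input has regret $(c-D)_+$. This gives the equality. Next,
$$\Delta_\psi(x)=(T_h-D)\,a(r)+\big[Da(r)+cb(r)-H(D,c)\big].\tag{10}$$
The first term is at least $a_+\zeta$. The bracket is non-negative, and on $W$ it is at least $G(D,c)$. ∎

### A.1 Proof of Theorem 1

(i) Fix a minorant $\lambda\theta-\mu$ with $\lambda\ge\mu\ge0$, and put $m=\min(D,c)$. The function $G$ is positively homogeneous, and $D+c=|D-c|+2m$. Therefore
$$G(D,c)\ge\lambda|D-c|-\mu(D+c)=(\lambda-\mu)|D-c|-2\mu m.$$
Also, since $H\ge0$,
$$a_+=H_+(1,0)\ge G(1,0)\ge\tilde\Psi(1)\ge\lambda-\mu.$$
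Lemma 9 now gives
$$\Delta_\psi(x)\ge(\lambda-\mu)\Delta(x)-2\mu\,m(x).\tag{11}$$
Recall that $\mathbb E[m]=R^*<\infty$. Writing $R=R(h,r)$ and taking expectations, we get
$$\Delta_\psi\ge(\lambda-\mu)(R-R^*)-2\mu R^*=\lambda(R-R^*)-\mu(R+R^*).$$
By (9), this proves (3). If $\Psi(1)>0$, some minorant has $\lambda>\mu$. Then (11) shows that $\Delta$ is finite whenever $\Delta_\psi$ is.

(ii) Apply (8) to $\theta=(s-t)/(s+t)$. Choose $u_i,v_i\ge0$ with $u_i+v_i=1$, $|u_i-v_i|=\theta_i$ and $G(u_i,v_i)=\tilde\Psi(\theta_i)$. Let the input $x_i$ have probability $w_i$, cost $(s+t)v_i$ and equally likely labels $\pm\sqrt{(s+t)u_i}$. Then
$$R^*=(s+t)\sum_iw_i\frac{1-\theta_i}2=t.$$
Take $h=0$. If $\theta_i>0$, let $r(x_i)$ be $\epsilon$-optimal among the scores that give the wrong decision. If $\theta_i=0$, let it be $\epsilon$-optimal among all scores. Then
$$R(h,r)=(s+t)\sum_iw_i\frac{1+\theta_i}2=s,\qquad\Delta_\psi\le(s+t)\sum_iw_i\tilde\Psi(\theta_i)+\epsilon=F(s,t)+\epsilon.$$
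Part (i) gives the reverse inequality.

(iii) If $\ell$ is calibrated and $\Delta\ge\epsilon>0$, then (i) gives $\Delta_\psi\ge F(R^*+\epsilon,R^*)>0$. If $\ell$ is not calibrated, then $F(s,t)=0$ for some $s>t$. Part (ii) then gives a sequence with $\Delta_\psi\to0$ and $\Delta=s-t$. ∎

*The hypothesis-set form.* The proof of (i) uses only $0\le D\le T_h$ and a pointwise lower bound on $G$. Subject to measurability, we may therefore replace $D(x)$ by $\inf_{h\in\mathcal H}T_h(x)$. We may also restrict the scores at $x$ to $\{r(x):r\in\mathcal R\}$, provided both decisions are available. A label-dependent cost is handled by taking its conditional mean. The quantities $\Delta$ and $\Delta_\psi$ then become the estimation errors plus the minimizability gaps of [14]. Applied to distributions with a single input, the assumption of [14] gives $\tilde\Psi(\theta)\ge(\theta/\beta)^{1/p}$ at every $x$. Using the affine minorants of this convex function in (11) yields (5) in that setting, with $R^*=\mathbb E[\min(D,c)]$ for the new $D$.

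### A.2 Proof of Theorem 2

For $0\le\lambda\le a_+$, Lemma 9 gives
$$\lambda\Delta(x)\le\Delta_\psi(x)+\big(\lambda|D-c|-G(D,c)\big)_+.$$
Taking expectations,
$$\lambda\Delta\le\Delta_\psi+\int(\lambda-\rho)_+\,\mathrm d\nu,\tag{12}$$
which proves the inequality.

Now let $L$ be the MSE. Given a measurable $W\subseteq\{D\ne c\}$ and $\epsilon>0$, choose $r_W$ to be $\epsilon$-optimal among wrong-decision scores on $W$, and among all scores elsewhere. Then $(h^*,r_W)$ has conditional surrogate regret at most $G(D,c)\mathbb I_W+\epsilon$, so
$$\Delta(h^*,r_W)\ge\nu(W),\qquad\Delta_\psi(h^*,r_W)\le\int_W\rho\,\mathrm d\nu+\epsilon.\tag{13}$$

Suppose that the distribution of $x$ is atomless. Then $\nu$ is atomless and $\sigma$-finite. Let
$$\lambda_0=\sup\{\lambda\in[0,a_+]:\nu(\rho<\lambda)\le t\},\qquad W_0=\{\rho<\lambda_0\},\qquad t_0=t-\nu(W_0).$$
Continuity from below gives $t_0\ge0$. Moreover,
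$$\int_{W_0}\rho\,\mathrm d\nu+\lambda_0t_0=\lambda_0t-\int(\lambda_0-\rho)_+\,\mathrm d\nu\le\Phi(t).\tag{14}$$
We distinguish two cases.

- **$\lambda_0<a_+$.** Here $\nu(\rho<\lambda_0+\epsilon)>t$. Since $\nu$ is atomless, there is a set $W$ with $W_0\subseteq W\subseteq\{\rho<\lambda_0+\epsilon\}$ and $\nu(W)=t$. By (13) and (14), the pair $(h^*,r_W)$ has $\Delta\ge t$ and $\Delta_\psi\le\Phi(t)+\epsilon(t+1)$.

- **$\lambda_0=a_+$.** Choose $\alpha_0>0$ with $a(\alpha_0)\le a_++\epsilon$. Choose $k$ such that $\{D+c\le k\}$ has positive probability, and a subset $S$ of it with small probability $p>0$. Use $(h^*,r_{W_0})$ outside $S$. On $S$, use $r=\alpha_0$ and $h=h^*+\sqrt{(t_0+kp)/p}$. Since $\nu(S)\le kp$, we have $\Delta\ge\nu(W_0\setminus S)+t_0+kp\ge t$. By (10),
$$\Delta_\psi\le\int_{W_0}\rho\,\mathrm d\nu+\epsilon+(a_++\epsilon)(t_0+kp)+kp\big(a(\alpha_0)+b(\alpha_0)\big).$$
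By (14), the limit of the right side as $p\to0$ is at most $\Phi(t)+\epsilon(t+1)$.

Letting $\epsilon\to0$ proves equality in both cases. ∎

### A.3 Proof of Corollary 3

On $\{D\ne c\}$, put $\theta(x)=|D-c|/(D+c)$. By (4), we have $\theta/2\le\rho\le\theta$. The stated condition is thus equivalent to $\nu(\rho<s)=O(s^q)$.

Suppose that $\nu(\rho<\lambda)\le K_1\lambda^q$ for $0<\lambda\le\lambda_1$. We may take $\lambda_1\le a_+$, since $a_+>0$. For these $\lambda$, (12) gives $\Delta\le\Delta_\psi/\lambda+K_1\lambda^q$. The desired bound follows by taking $\lambda=\min\{\lambda_1,\Delta_\psi^{1/(q+1)}\}$, or by letting $\lambda\to0$ if $\Delta_\psi=0$.

Conversely, suppose that the bound holds with a constant $K>0$. Let $s\le\min\{1/4,1/(2K)\}$, $W=\{\rho<s\}$ and $t=\nu(W)$. On $W$ we have $\theta<1/2$, and hence $|D-c|\le2c$. So $t$ is finite. Applying the bound to the pairs in (13) and letting $\epsilon\to0$ gives
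$$t\le K(st)^{q/(q+1)}+Kst.$$
Since $Ks\le1/2$, this implies $t\le(2K)^{q+1}s^q$. ∎

### A.4 Proof of Theorem 4

We first check that $k_0>0$. Otherwise, $\phi(\alpha)+\phi(-\alpha)$ would tend to $0$ along a sequence of scores, which by symmetry can be taken non-positive. Then $H_-\equiv0$, contradicting calibration.

Put $R_h=\mathbb E[\min(T_h,c)]$, so that $R_{\mathcal H}=\inf_{h\in\mathcal H}R_h$. The proof of Theorem 1(i), with $T_h$ in place of $D$, gives
$$F\big(R(h,r),R_h\big)\le R^\psi(h,r)-\mathbb E[H(T_h,c)]\tag{15}$$
whenever $R^\psi(h,r)$ is finite. It also shows that $R(h,r)$ is then finite.

(i) The function $H$ is symmetric, positively homogeneous and non-decreasing in each argument. Hence
$$k_0\min(u,v)\le H(u,v)\le\kappa k_0\min(u,v).$$
This gives
$$k_0R_h\le R^\psi(h,r)=R^\psi_{\mathcal H}+\eta\le\kappa k_0R_{\mathcal H}+\eta,$$
that is, $R_h\le t$. The right side of (15) is at most $\eta$. If $R(h,r)>t$, monotonicity of $F$ therefore gives $F(R(h,r),t)\le\eta$.

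For the limit, fix $s_2>s_1>\kappa R_{\mathcal H}$. Once $t\le s_1$ and $\eta<F(s_2,s_1)$, we must have $R(h,r)<s_2$. Both conditions hold for small $\eta$, because $F(s_2,s_1)>0$.

(ii) Here $H=2\min$ and $F(s,t)=s-t$. By (15),
$$\eta\ge\big(R(h,r)-R_h\big)+2(R_h-R_{\mathcal H})\ge R(h,r)-R_{\mathcal H}.$$

(iii) Let $f(u)=H(u,1)$. There is $w\ge1$ such that
$$\kappa'\big(f(1)-f(0)\big)<f(w)-f(0).$$
If $f(0)=0$, this follows from the definition of $\kappa$. Otherwise $\inf\phi=f(0)>0$, and $f(w)\ge wf(0)\to\infty$.

Take two inputs with probabilities $p_1=\kappa'p_2$, and let $y=0$ and $c=1$. Let $\mathcal H$ consist of the regressors with values $h_1=(1,0)$ and $h_2=(0,\sqrt w)$. Their surrogate risks, minimized over $r$, satisfy
$$p_1f(1)+p_2f(0)<p_1f(0)+p_2f(w).$$
So every pair with sufficiently small $\eta$ uses $h_1$. Its risk is at least $R_{h_1}=p_1=\kappa'R_{h_2}\ge\kappa'R_{\mathcal H}$, and $R_{\mathcal H}=\min(p_1,p_2)>0$. ∎

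## B Proofs of the Estimation Error Bounds

Write $Pf$ and $P_nf$ for the population and empirical means of $f$. The following lemma is of a standard type [1, 12]. We include a proof of the form that we need.

**Lemma 10.** *Let $K_0,d\ge1$, and let $\mathcal F$ be a class of functions with $|f|\le K_0$. Suppose that, for every probability measure $Q$, it contains an $L_1(Q)$-net of radius $K_0d/n$ and size at most $e^{K_0d}$. For each $\tau\in(0,1]$, with probability at least $1-\delta$,*
$$|Pf-P_nf|\le\tau Pf^2+K'\,\frac{d+\ln(1/\delta)}{\tau n}\qquad\text{for all }f\in\mathcal F,$$
*where $K'$ depends only on $K_0$.*

*Proof.* After dividing the functions by $K_0$ and replacing $d$ by $K_0d$, we may assume that $K_0=1$. For $0<\lambda\le1$, let
$$V=\sup_f\{(P-P_n)f-\lambda(P+P_n)f^2\}.$$
Let $(z_i')$ be an independent copy of the sample $(z_i)$, and let $(\sigma_i)$ be independent uniform signs. Jensen's inequality and symmetry give
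$$\mathbb Ee^{\lambda nV}\le\mathbb E\sup_f\exp\Big(\lambda\sum_i\sigma_i\big(f(z_i')-f(z_i)\big)-\lambda^2\sum_i\big(f(z_i')^2+f(z_i)^2\big)\Big).$$
Condition on the $2n$ points and take a net for their empirical measure. Replacing $f$ by its nearest net element changes the exponent by at most $2\lambda d+4\lambda^2d\le6d$. For each net element, the expectation over the signs is at most $1$, because $\cosh s\le e^{s^2/2}$ and $(u-v)^2/2\le u^2+v^2$. Hence $\mathbb Ee^{\lambda nV}\le e^{7d}$. By Markov's inequality, with probability at least $1-\delta/3$,
$$V\le\frac{7d+\ln(3/\delta)}{\lambda n}.$$

Apply this to the class $\{-f^2\}$, with $2d$ in place of $d$ and $\lambda=1/3$. Since $f^4\le f^2$, we get
$$P_nf^2\le2Pf^2+\frac92\cdot\frac{14d+\ln(3/\delta)}n.$$
Apply it also to $\mathcal F$ and $-\mathcal F$ with $\lambda=\tau/3$, and substitute this bound on $P_nf^2$. A union bound over the three events finishes the proof. ∎

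### B.1 Proof of Theorem 5

By rescaling $y$, $h$ and $c$, we may take $B=1$. For regressors bounded by $1$ and rejectors with values in $I$,
$$0\le\psi_{h,r}\le K,\qquad|\psi_{h,r}-\psi_{h',r'}|\le K\big(|h-h'|+|r-r'|\big).\tag{16}$$
Since $\psi_{h,r}-\psi_{h',r}=a(r)(h-h')(h+h'-2y)$, we also have
$$(\psi_{h,r}-\psi_{h',r})^2\le K\,a(r)(h-h')^2.\tag{17}$$

(i) Take a net $r_1,\dots,r_N$ of $\mathcal R$ for the distribution of $x$, with radius $d_{\mathcal R}/n$ and $N\le e^{d_{\mathcal R}}$. Let $g_j$ minimize $R^\psi(\cdot,r_j)$ over $\operatorname{conv}(\mathcal H)$ to within $1/n$. For $r\in\mathcal R$, put $g_r=g_j$, where $r_j$ is a nearest net element. These choices do not depend on the sample. By (16),
$$R^\psi(g_r,r)\le R^\psi(h,r)+K\Lambda_{\mathcal R}\qquad\text{for all }h\in\mathcal H.\tag{18}$$

Split $\psi_{h,r}=f_1+f_2$, with $f_1=\psi_{g_r,r}$ and $f_2=\psi_{h,r}-\psi_{g_r,r}$. These functions belong to
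$$\mathcal F_1=\{\psi_{g_j,r}:j\le N,\ r\in\mathcal R\},\qquad\mathcal F_2=\{\psi_{h,r}-\psi_{g_j,r}:j\le N,\ h\in\mathcal H,\ r\in\mathcal R\}.$$
By (16), Lemma 10 applies to $\mathcal F_1$ with $d=d_{\mathcal R}$, and to $\mathcal F_2$ with $d=d_{\mathcal H}+d_{\mathcal R}$.

We next bound the second moments. By (16) and (18),
$$Pf_1^2\le K\big(R^\psi(h,r)+\Lambda_{\mathcal R}\big).$$
The midpoint of $h$ and $g_r$ lies in $\operatorname{conv}(\mathcal H)$, so its surrogate risk is at least $\bar R-\Gamma$. The parallelogram identity and (18) give
$$\tfrac12\mathbb E\big[a(r)(h-g_r)^2\big]=R^\psi(h,r)+R^\psi(g_r,r)-2R^\psi\big(\tfrac{h+g_r}2,r\big)\le2\big(R^\psi(h,r)-\bar R+\Gamma\big)+K\Lambda_{\mathcal R}.$$
By (17), it follows that $Pf_2^2\le K\big(R^\psi(h,r)-\bar R+\Gamma+\Lambda_{\mathcal R}\big)$.

Fix $\tau_1,\tau_2\in(0,1/4]$. Apply Lemma 10 to $\mathcal F_i$ with parameter $\tau_i/K$ and failure probability $\delta/2$. With probability at least $1-\delta$, all pairs in $\mathcal H\times\mathcal R$ satisfy
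$$|(P-P_n)\psi_{h,r}|\le\tau_1R^\psi(h,r)+\tau_2\big(R^\psi(h,r)-\bar R+\Gamma\big)+K\Big(\frac{\Lambda_{\mathcal R}}{\tau_1}+\frac\Lambda{\tau_2}\Big).$$
Use this at $(\hat h,\hat r)$ and along a sequence of pairs whose risks tend to $\bar R$. For $Z=R^\psi(\hat h,\hat r)-\bar R$, empirical optimality gives
$$Z\le\tau_1(2\bar R+Z)+\tau_2(2\Gamma+Z)+2K\Big(\frac{\Lambda_{\mathcal R}}{\tau_1}+\frac\Lambda{\tau_2}\Big).$$
The terms in $Z$ can be moved to the left, because $\tau_1+\tau_2\le1/2$. The claim follows with the deterministic choices
$$\tau_1=\min\Big\{\tfrac14,\sqrt{\Lambda_{\mathcal R}/\bar R}\Big\},\qquad\tau_2=\min\Big\{\tfrac14,\sqrt{\Lambda/\Gamma}\Big\},$$
where a ratio with zero denominator is read as $\infty$.

(ii) Let $\mu>0$ be a common strong convexity constant of $a$ and $b$ on $I$. Put
$$J_x(\alpha)=Da(\alpha)+cb(\alpha)-H(D,c)\ge0.$$
By (10), the conditional surrogate regret of $(h,r)$ is $a(r)(h-h^*)^2+J_x(r)$. Strong convexity gives
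$$J_x(r)+J_x(r')\ge J_x(r)+J_x(r')-2J_x\big(\tfrac{r+r'}2\big)\ge\tfrac\mu4(D+c)(r-r')^2.$$
For two pairs in $\mathcal H\times\mathcal R$, write
$$f=\psi_{h,r}-\psi_{h',r'}=(\psi_{h,r}-\psi_{h^*,r})+(\psi_{h^*,r}-\psi_{h^*,r'})+(\psi_{h^*,r'}-\psi_{h',r'}).$$
The outer terms are controlled by (17). The middle term is at most $K\big((h^*-y)^2+c\big)|r-r'|$ in absolute value. Since $(h^*-y)^2+c\le8$, its conditional second moment is at most $K(D+c)(r-r')^2$. Altogether,
$$Pf^2\le K\big(\Delta_\psi(h,r)+\Delta_\psi(h',r')\big).$$
Apply Lemma 10 to the class of these differences, with $d=d_{\mathcal H}+d_{\mathcal R}$ and $\tau=1/(3K)$. For $(h,r)=(\hat h,\hat r)$ we have $P_nf\le0$, so
$$\Delta_\psi(\hat h,\hat r)-\Delta_\psi(h',r')\le\tfrac13\big(\Delta_\psi(\hat h,\hat r)+\Delta_\psi(h',r')\big)+K\Lambda.$$
Rearranging and taking the infimum over $(h',r')$ proves the claim. ∎

### B.2 Proof of Corollary 6

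For a hinge-type loss, we have $\Delta\le\Delta_\psi$, $\bar R=2R^*+A$ and $\Gamma\le A$. Theorem 5(i) gives
$$\Delta(\hat h,\hat r)\le A+K\Big(B\sqrt{(2R^*+A)\Lambda_{\mathcal R}}+B\sqrt{A\Lambda}+B^2\Lambda\Big).$$
Since $\Lambda_{\mathcal R}\le\Lambda$ and $2B\sqrt{A\Lambda}\le A+B^2\Lambda$, this implies (6). For convex $\mathcal H$, the same calculation applies with Theorem 4(ii), $R^\psi_{\mathcal H}=2R_{\mathcal H}$ and $\Gamma=0$.

The three strictly convex losses are strongly convex on every compact interval. Substituting Theorem 5(ii) into $\Delta\le2\sqrt{R^*\Delta_\psi}+2\Delta_\psi$ gives (7). ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 7

By rescaling, take $B=1$ and $c=1/2$. Let $\mathcal X=\{0,1,\dots,n\}$. The class $\mathcal H$ consists of the zero function and all functions that take values $\pm1$ on $\{1,\dots,d_1\}$ and vanish elsewhere. The class $\mathcal R$ consists of all $\pm1$-valued functions that equal $+1$ outside $\{1,\dots,d_2\}$.

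We use two families of distributions, each indexed by a uniformly random sign vector $\sigma$. In both, the remaining probability is placed on $(x,y)=(0,0)$.

*First family.* Each input $1\le j\le d_1$ has probability $1/(2n)$ and label $\sigma_j$. Then $R^*=0$, and a Bayes optimal pair lies in $\mathcal H\times\mathcal R$. The input $j$ is absent from the sample with probability $(1-\frac1{2n})^n\ge\frac12$. In that case, $\sigma_j$ is independent of the algorithm's output. Predicting at $j$ then costs at least $1$ on average, and rejecting costs $1/2$. The average regret is therefore at least $d_1/(8n)$.

*Second family.* Put $p=s/d_2$ and $\gamma=\frac14\sqrt{d_2/(ns)}\le\frac14$. Each input $1\le j\le d_2$ has probability $p$. Its label equals $1$ and $-1$ with probability $(1+\sigma_j\gamma)/4$ each, and equals $0$ otherwise. Then $h^*=0$, $D(j)=(1+\sigma_j\gamma)/2$ and $R^*\le s$. A Bayes optimal pair again lies in $\mathcal H\times\mathcal R$.

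If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample distributions is
$$np\gamma\ln\frac{1+\gamma}{1-\gamma}\le3np\gamma^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. So the decision at each $j$ is wrong with average probability at least $1/4$. Each wrong decision adds at least $p\gamma/2$ to the regret. The average regret is thus at least
$$\frac{d_2p\gamma}8=\frac1{32}\sqrt{\frac{sd_2}n}.$$

Some distribution attains the larger of the two lower bounds, which is at least half their sum. ∎

### C.2 Proof of Theorem 8

Put $\alpha_1=1/2304$ and $\gamma=\sqrt{\alpha_1d/(48n)}$. Let $\mathcal X=\{0,1,\dots,d\}$ and $c=1$. Each input $j\ge1$ has probability $1/n$ and equally likely labels $\pm1$. The input $0$ has probability $1-d/n\ge1/2$ and equally likely labels $\pm\sqrt{1-\gamma}$. Let $\mathcal H$ consist of all $h$ with $h(0)=0$ and $h(j)\in\{-1,0,1\}$. It contains $h^*=0$.

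Let $\mathcal R=\{r_0,r_1\}$, defined as follows.

- The rejector $r_0$ minimizes the surrogate risk at $h^*$. Thus $r_0(j)=0$ for $j\ge1$. The value $r_0(0)\in(0,1]$ equals $\gamma/(2-\gamma)$, $-\ln(1-\gamma)$ or $-\frac12\ln(1-\gamma)$ for the square, logistic or exponential loss, respectively. Hence $A=0$.
- The rejector $r_1$ has $r_1(0)=0$ and $r_1(j)=\alpha_1$ for $j\ge1$. It wrongly rejects the input $0$, so $\Delta(h,r_1)\ge\gamma/2$ for every $h$.

It suffices to show that, with probability at least $1/6$, the empirical risk strictly prefers $r_1$.

Let $N$ be the number of examples with $x\ge1$, and let $N_1$ be the number of inputs $j\ge1$ that occur exactly once. Let $S$ be the smallest total squared error of a member of $\mathcal H$ on those $N$ examples. Fitting the inputs that occur once and predicting $0$ elsewhere shows that $S\le N-N_1$.

For a rejector equal to $\alpha$ on $\{1,\dots,d\}$, the smallest total surrogate loss on these examples is $S\phi(-\alpha)+N\phi(\alpha)$. All three losses have $\phi'(0)\le-1/2$ and $\phi''\le4$ on $[-1,1]$. By Taylor's theorem, switching from $r_0$ to $r_1$ increases this total by at most
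$$\phi'(0)\alpha_1(N-S)+2\alpha_1^2(N+S)\le-\tfrac12\alpha_1N_1+4\alpha_1^2N.$$
At $x=0$, the squared error is always $1-\gamma$. By (4), the switch increases the loss of each such example by $G(1-\gamma,1)\le\gamma^2$.

On the event $\{N_1\ge d/6,\ N\le24d\}$, the total change is therefore at most
$$-\frac{\alpha_1d}{12}+96\alpha_1^2d+n\gamma^2=-\frac{\alpha_1d}{48}<0.$$
On this event, every empirical risk minimizer uses $r_1$.

Finally, $N_1\le d$ and $\mathbb E[N_1]=d(1-1/n)^{n-1}\ge d/e$, so
$$\Pr(N_1\ge d/6)\ge\frac{1/e-1/6}{5/6}>0.24.$$
Since $\mathbb E[N]=d$, Markov's inequality gives $\Pr(N>24d)\le1/24$. The event thus has probability greater than $1/6$, and the theorem holds with $k=\frac12\sqrt{\alpha_1/48}$. ∎

## D Limitations

The results concern a single reject option and do not cover the case of several experts in [14]. Theorem 4 allows any regressor class but requires unrestricted rejectors. Boundedness is removed from the transfer bounds but is still assumed in Section 4. The complexity measure used there suits finite and parametric classes, and a Rademacher bound can be smaller for classes with rapidly growing covering numbers. The minimax lower bound covers the range $s\ge d_2/n$. Finally, Section 4 analyzes global empirical minimizers of a surrogate that is not jointly convex, and it makes no claim about the cost of computing them.
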